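# Matching Advice for Many Agents: Among Impartial Lotteries, Only Max-Min Fairness Makes Group Advice Always Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Principal allocates resources by a lottery over the maximum matchings of a bipartite graph. Each agent may relax some of her restrictions, within a budget, to raise her chance of being matched. We ask which lotteries allow all agents to be advised together. Call a lottery impartial if an agent's chance depends only on her position in her unlabeled connected component. We prove that, for an impartial lottery, repeated profitable advice to groups terminates in every instance if and only if the lottery gives every agent her max-min fair probability. Under the uniform and random priority lotteries, advice that is stable against groups need not even exist. Under the max-min fair lottery, it exists and can be chosen to match as many agents as any advice can. For this lottery and arbitrary restrictions and costs, we also give polynomial-time approximation schemes for one agent's probability and for stability against groups of fixed size. Under the uniform lottery, the single-agent problem has no constant-factor approximation unless P = NP.

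## 1 Introduction

Universities assign classrooms to courses, and municipalities assign activities to children. When demand exceeds supply, a **Principal** can draw a maximum matching at random. An agent who dislikes her odds can then compromise, for instance by accepting a smaller room. Trabelsi, Adiga, Kraus and Ravi [1] introduced the problem of finding the best compromise within a budget. They advise one agent and hold the others fixed, and they propose equilibrium advice for several agents as future work.

With several agents, one piece of advice can spoil another.

**Example:** Ten instructors are separately told that a distant building has little competition. Once all ten accept it, some would do better by accepting small rooms instead. Two others may gain by exchanging their compromises, although neither gains by changing alone.

Whether such revisions ever end depends on the lottery. Three lotteries are discussed in [1]. The approximation guarantee there assumes the uniform distribution, the experiments use a random order of the agents, and max-min fair matching is mentioned as an option. We show that this choice affects both the stability of advice and the complexity of finding it.

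**Summary of contributions.**

*1. A characterization of convergence.* Among impartial lotteries, every sequence of profitable group moves is finite exactly when the matching probabilities are the max-min fair ones (Theorem 1). We assume no continuity, monotonicity or functional form. Thus a requirement that mentions only termination determines every agent's probability in every graph.

*2. Nonexistence of stable advice.* Every impartial lottery that is monotone and has full support has an instance without a strong equilibrium (Theorem 2). The uniform and random priority lotteries are of this kind.

*3. Stability without loss of matches.* Under the max-min fair lottery, some strong equilibrium matches as many agents as the budgets permit. For fixed $\varepsilon$, moves that improve every mover by a factor of more than $1+\varepsilon$ stop after polynomially many steps, whatever the group sizes (Theorem 4).

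*4. Algorithms for arbitrary restrictions.* Under the max-min fair lottery, one agent's best probability has a deterministic polynomial-time approximation scheme. For fixed $k$ and $\varepsilon$, we compute in polynomial time advice that matches the largest possible number of agents and is approximately stable against groups of at most $k$ (Theorem 5). In comparison, the $(1-1/e)$ guarantee of [1] for the uniform lottery needs equal costs, a probability oracle, and resources that are each unlocked by a single restriction. Theorem 3 shows that, unless P = NP, our schemes extend neither to the uniform lottery nor to groups of unbounded size.

**Related work.** Later work on advice treats multi-round matchings [2], and a facilitator who enlarges the matching while protecting agents who are certain to be matched [3]. These papers optimize a central objective and do not study equilibria in matching probabilities. Chiang et al. [4] address the congestion that recommendations cause in school choice.

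The max-min fair lottery is the egalitarian solution of Bogomolnaia and Moulin [5]. García-Soriano and Bonchi [6] give a fast algorithm for it.

The closest game-theoretic work is by Harks, Hoefer, Schewior and Skopalik [7]. They prove that group moves terminate in routing games with max-min fair bandwidth. Hall's condition embeds our max-min fair game in theirs. Each agent has a private link of capacity 1, and each resource set $Z$ gives a link of capacity $|Z|$, used by the agents whose neighbors all lie in $Z$. So the "if" half of Theorem 1, and the bare existence of strong equilibria, also follow from [7]. Our contributions are the converse, the convergence bound, the optimal number of matches and the algorithms. In the games of [7], even the best equilibrium can lose a factor equal to the number of players.

Sharing rules that guarantee stability have been characterized for cost sharing [8, 9] and coalition formation [10, 11]. Those models let one vary costs, endowments or the permitted coalitions. Here every payoff must be a matching probability in an unweighted graph. Our potential is a sum of powers, as in [12], and Lemma 5 uses the forest rounding idea of Lenstra, Shmoys and Tardos [13].

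**Note:** Wherever the text gives only a proof idea, the appendix gives the full proof.

## 2 The Group Advice Framework

### 2.1 Graph Representation and Problem Formulation

**Agents, resources and restrictions.** All graphs are finite and bipartite, with agents $X$ and resources $Y$. We write $n=|X|$, $N(\cdot)$ for neighborhoods, and $\nu(G)$ for the size of a maximum matching. Deleting a set $C$ of agents gives the graph $G-C$.

An instance has an initial compatibility graph. Following [1], each agent $x$ has:

- a set $R_x$ of restrictions with positive additive costs;
- a budget $\beta_x\ge 0$;
- an explicitly listed *incompatibility set* $\Gamma_x$ of pairs $(y,R')$ with $y\in Y$ and $R'\subseteq R_x$.

A *relaxation* is a set $A_x\subseteq R_x$ of cost at most $\beta_x$. It adds the edge $xy$ whenever some $(y,R')\in\Gamma_x$ has $R'\subseteq A_x$. A *plan* $A$ gives every agent a relaxation and yields a graph $G_A$. It is *efficient* if it maximizes $\nu(G_A)$ over all plans.

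**Menus.** An agent without restrictions is *passive*. An agent has the *menu* $S_1,\dots,S_j\subseteq Y$ if she has no initial edges, budget 1, unit-cost restrictions $r_1,\dots,r_j$, and the pairs $(y,\{r_i\})$ for $y\in S_i$. Her neighborhood is then one of the $S_i$, or empty. In a *menu instance*, every agent is passive or has a menu. Such instances have the Multi-Choice-Single-Restriction type of [1].

**Moves.** A *lottery* assigns to each graph $G$ a distribution over its maximum matchings. Let $p_x(G)$ be the probability that $x$ is matched.

In a *move*, a nonempty group of agents replace their relaxations by other relaxations. The move is *improving* if every member's probability strictly increases. It is *$\varepsilon$-improving* if every member's new probability exceeds $1+\varepsilon$ times her old one.

A plan with no improving move is a *strong equilibrium*. A plan is *$(k,\varepsilon)$-stable* if no group of at most $k$ agents has an $\varepsilon$-improving move.

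A lottery is *convergent* if, in every instance, every sequence of improving moves is finite. Equivalently, whatever nonempty set of plans the Principal permits, some permitted plan has no improving move to another permitted plan.

**Problem GroupAdvice$(k,\varepsilon)$.**

*Given:* An initial graph and each agent's restrictions, costs, budget and incompatibility set.

*Requirement:* An efficient $(k,\varepsilon)$-stable plan.

In the *single-agent problem*, all agents but one are passive, and we maximize that agent's probability.

### 2.2 Lottery Types

**Definition 1.** A lottery is *impartial* if $p_x(G)=p_{x'}(G')$ whenever some isomorphism from the component of $x$ in $G$ to the component of $x'$ in $G'$ maps agents to agents and $x$ to $x'$.

Under an impartial lottery, a complete bipartite component with $c$ resources and $m$ agents gives each agent probability $\min(1,c/m)$. The following three lotteries are impartial.

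- The **uniform lottery** gives all maximum matchings equal probability.
- **Random priority** scans the agents in uniformly random order. It accepts an agent if she can be matched together with those already accepted.
- The **fair lottery** lexicographically maximizes the vector of probabilities sorted in increasing order. These max-min fair probabilities are unique and computable in polynomial time [5, 6]. We denote them by $f_x(G)$.

A lottery is *monotone* if adding edges at $x$ never lowers $p_x$. It has *full support* if the agent set of each maximum matching is the matched set with positive probability.

### 2.3 An Example

Courses $a_1,a_2$ accept only room $y_1$, and courses $b,c$ accept only room $y_2$. Every probability is $1/2$. Now let $b$ accept $y_1$ as well.

| Lottery | $a_1,a_2$ | $b,c$ |
|---|---|---|
| Uniform | $2/5$ | $3/5$ |
| Random priority | $5/12$ | $7/12$ |
| Fair | $1/2$ | $1/2$ |

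Under the first two lotteries, $b$ harms agents who are worse off than she is. We will turn harm of this kind into an endless sequence of moves.

## 3 Preliminaries

A *fractional matching* puts nonnegative weights on the edges, with total at most 1 at each node. The total at an agent is her *share*. Every fractional matching is a mixture of matchings, and the agents of any matching are covered by some maximum matching. Hence $f$ is also lexicographically optimal among share vectors.

**Lemma 1.** *Let $0<\lambda\le1$ and $L=\{x: f_x(G)<\lambda\}$.*

*(a) A fractional matching with shares $f$ gives each resource of $N(L)$ entirely to $L$. In particular, $\sum_{x\in L}f_x=|N(L)|$.*

*(b) Let $U\subseteq X$ and $Z\subseteq Y$ satisfy $N(Z)\subseteq U$. If a fractional matching between $U$ and $Z$ gives every agent of $U$ a share of at least $\lambda$, then $f_x\ge\lambda$ for all $x\in U$.*

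*(c) If $x\notin C$, then $f_x(G-C)\ge f_x(G)$.*

*(d) If $x$ is not isolated, then $f_x\ge1/n$.*

**Proof.** (a) Otherwise an agent of $L$ can receive a little more, from unused capacity or from an agent outside $L$. This improves the sorted vector.

(b) Let $U'=U\cap L$. The assumed fractional matching shows that $|N(U')\cap Z|\ge\lambda|U'|$. By (a) and $N(Z)\subseteq U$, these resources go entirely to $U'$ under the shares $f$. So $\sum_{x\in U'}f_x\ge\lambda|U'|$, which forces $U'=\varnothing$.

(c) We may assume $f_x(G)>0$. Take $\lambda=f_x(G)$, $U=X\setminus(L\cup C)$ and $Z=Y\setminus N(L)$. By (a), the agents of $U$ draw their shares from $Z$. Apply (b) in $G-C$.

(d) If $f_x<1$, apply (a) with $\lambda$ slightly above $f_x$. Then $nf_x\ge|N(L)|\ge1$. ∎

## 4 Impossibility and Hardness Results

### 4.1 Convergence Forces Max-Min Fairness

The following is our main result.

**Theorem 1.** *An impartial lottery is convergent if and only if $p(G)=f(G)$ for every graph $G$. Every other impartial lottery has an infinite sequence of improving moves in a menu instance. If such a lottery gives probability 1 only to agents covered by all maximum matchings, groups of at most three agents suffice.*

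The "if" part follows from Theorem 4. For the converse, we first let agents enter and leave a graph regardless of their interests.

**Definition 2.** A *tour* is a finite sequence of graphs on a common resource set that ends with the graph it started from, up to renaming agents. In each step, a set of agents either *arrives* or *departs*. An agent's *arrival value* is her probability just after arriving. Her *departure value* is her probability just before departing. The tour is *leaky* if all departure values are below 1 and some departure value is below all arrival values.

**Lemma 2.** *Suppose an impartial lottery has a leaky tour with at most $g$ agents in each step. Then some menu instance has an infinite sequence of improving moves by groups of at most $\max(g,3)$ agents.*

**Proof (Idea):** We append tours on complete bipartite graphs until each departure can be paired with an arrival of larger value. A departing agent waits in a separate component of intermediate value and then performs the paired arrival. See Appendix A. □

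**Proof (Idea) of Theorem 1:** In a smallest graph with $p\ne f$, some agent harms an agent who is worse off. They depart together and return one at a time. This tour is leaky unless the better-off agent has probability 1. To handle that case, we take many copies of the graph and add a growing crowd of competitors. The induction is on the number of symmetry classes, which copying does not increase. See Appendix A. □

Groups are essential here. Under the uniform lottery, an agent with $p_x(G)<1$ has $p_x(G)=1-\mu(G-x)/\mu(G)$, where $\mu$ counts maximum matchings. So an improving move by one agent increases $(\nu,\mu)$ lexicographically, and such moves terminate.

### 4.2 Lotteries Without Strong Equilibria

**Theorem 2.** *Every impartial, monotone lottery with full support has a menu instance without a strong equilibrium. In particular, this holds for the uniform lottery and for random priority.*

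**Proof (Idea):** Each flexible agent drives five inflexible agents into a crowded common pool. All of them would gain if the flexible agents took the pool instead. See Appendix A. □

### 4.3 Computational Hardness

**Theorem 3.**

*(a) Under the uniform lottery, the single-agent problem has no polynomial-time constant-factor approximation unless P = NP.*

*(b) Under the fair lottery, the single-agent problem has no FPTAS unless P = NP. Unless FPT = W[1], it has no approximation scheme with running time $h(1/\varepsilon)\cdot\mathrm{poly}$ for a computable $h$.*

*(c) Under the fair lottery, there is an $\varepsilon_0>0$ for which finding an $(n,\varepsilon_0)$-stable plan is NP-hard.*

**Proof (Idea):** We reduce from Label Cover, Clique and gap 3-Dimensional Matching, respectively. See Appendix A. □

## 5 Algorithms for the Fair Lottery

### 5.1 Notation

Throughout this section, the Principal uses the fair lottery. For $0<\varepsilon\le1$, let $\kappa$ be the least positive integer with $(1+\varepsilon)^\kappa\ge2(\kappa+1)$. Then $\kappa=O(\varepsilon^{-1}\log(2/\varepsilon))$. Define

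$$\Phi(G)=\sum_{x\text{ not isolated}}f_x(G)^{-\kappa}.$$

By Lemma 1(d), $0\le\Phi\le n^{\kappa+1}$.

A change of plan *makes progress* if it isolates no new agent and either reduces the number of isolated agents or reduces $\Phi$ by at least $1/2$. A sequence of such changes has length $O(n^{\kappa+2})$.

### 5.2 Convergence and Efficiency

**Lemma 3.** *Every $\varepsilon$-improving move makes progress.*

**Proof (Idea):** Deleting a group $C$ lowers $\Phi$ by between 1 and $\kappa+1$ times $\sum_{x\in C}f_x^{-\kappa}$. We apply this before and after the move. See Appendix B. □

**Lemma 4.** *In polynomial time, one can test whether a plan is efficient and, if it is not, find a change that makes progress.*

**Proof (Idea):** We process an augmenting path backward from its free resource. Each agent on the path has probability 1 just after she changes her relaxation, so $\Phi$ does not rise. See Appendix B. □

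**Theorem 4.** *The fair lottery is convergent, and under it every instance has an efficient strong equilibrium. For $0<\varepsilon\le1$, every sequence of $\varepsilon$-improving moves, by groups of any size, has length $O(n^{\kappa+2})$.*

**Proof.** The bound follows from Lemma 3. An instance has finitely many plans, so for small enough $\varepsilon$ all its improving moves are $\varepsilon$-improving. This gives convergence.

For such an $\varepsilon$, take a plan with the fewest isolated agents and, subject to that, the least $\Phi$. No change makes progress from this plan. By Lemmas 3 and 4, it is an efficient strong equilibrium. ∎

### 5.3 Arbitrary Incompatibility Sets

Under the fair lottery, an agent needs only a few of her compatible resources.

**Lemma 5.** *For every graph $G$ and integer $s\ge1$, there is a spanning subgraph $H$ with agent degrees at most $s$ and the following property. For every graph $G'$ with $H\subseteq G'\subseteq G$ and every agent $x$,*

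$$f_x(G')\ge\frac{s}{s+1}\,f_x(G).$$

**Proof.** Take a fractional matching with shares $f(G)$ and minimal support. The support is a forest, since weight can otherwise be shifted around an even cycle. Root each nontrivial tree at a resource.

An agent with fewer than $s$ children keeps her support edges and their weights. Every other agent $x$ keeps only the edges to $s$ of her children, with weight $f_x(G)/s$ on each. Let $H$ consist of the kept edges.

A resource has at most one parent, so its load is now at most $1+1/s$. Scaling by $\theta=s/(s+1)$ gives a fractional matching in $H$ with shares $\theta f(G)$.

Fix $x$ with $\lambda=f_x(G)>0$. Let $U=\{x':f_{x'}(G)\ge\lambda\}$ and $Z=Y\setminus N_G(X\setminus U)$. By Lemma 1(a), all support edges at $U$ end in $Z$. Also $N_{G'}(Z)\subseteq U$. Lemma 1(b), applied in $G'$, gives $f_x(G')\ge\theta\lambda$. ∎

Call a relaxation of $x$ *$s$-small* if it is the union of the restriction sets of at most $s$ pairs in $\Gamma_x$. There are at most $(|\Gamma_x|+1)^s$ such relaxations.

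**Algorithm 1: Advice for all agents under the fair lottery**

*Input:* An instance, an integer $k\ge1$ and $0<\varepsilon\le1$.

*Output:* An efficient $(k,\varepsilon)$-stable plan.

1. Set $s=\lceil3/\varepsilon\rceil$ and start with all relaxations empty.
2. While the plan is not efficient, change it by Lemma 4.
3. If a group of at most $k$ agents has an $(\varepsilon/2)$-improving move to $s$-small relaxations, make the move and return to Step 2.
4. Return the plan.

**Theorem 5.** *Consider the fair lottery, with arbitrary costs and incompatibility sets.*

*(a) In the single-agent problem for $x$, the best $s$-small relaxation achieves at least $s/(s+1)$ of the optimal probability. It can be found in time $(|\Gamma_x|+1)^s\cdot\mathrm{poly}$.*

*(b) For fixed $k$ and $\varepsilon$, Algorithm 1 solves GroupAdvice$(k,\varepsilon)$ in deterministic polynomial time.*

**Proof.** Take a plan $A$ and a group $C$, and apply Lemma 5 to $G_A$. For each $x\in C$ and each non-initial edge $xy$ of $H$, choose a pair $(y,R')\in\Gamma_x$ with $R'\subseteq A_x$. Replace $A_x$ by the union of the chosen sets.

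These unions are within budget and $s$-small, and the new graph lies between $H$ and $G_A$. So every agent keeps at least $s/(s+1)$ of her probability. This proves (a).

For (b), note that $\frac{s}{s+1}(1+\varepsilon)\ge1+\varepsilon/2$. Hence a group with an $\varepsilon$-improving move also has an $(\varepsilon/2)$-improving move to $s$-small relaxations. The output is therefore $(k,\varepsilon)$-stable, and Step 2 makes it efficient.

With $\kappa$ chosen for $\varepsilon/2$, every change makes progress, so there are $O(n^{\kappa+2})$ changes. Step 3 examines polynomially many moves. ∎

## 6 Limitations and Future Work

Theorem 1 characterizes convergence. We have not shown that the mere existence of strong equilibria in all instances forces max-min fairness. Theorem 2 rules out only the monotone lotteries with full support. We also do not know whether groups of bounded size suffice in Theorem 1 without its last assumption.

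The ratio in Theorem 5(a) concerns the final probability. For the gain over the initial probability, it gives an additive error of at most $1/(s+1)$.

Our agents care only about their probabilities once the budgets are met, and they may withdraw a relaxation before the draw. Other preferences, and lotteries that deliberately favor some classes of agents, are outside our results.

# Appendix

## A Additional Material for Section 4

### I. Proof of Lemma 2

**Step 1: Pairing departures with better arrivals.** Counting individual agents, the tour has the same number $q$ of arrivals and departures. Let $d$ and $d'$ be the least and greatest departure values, and let $a$ be the least arrival value. Then $d<a$ and $d'<1$. Put

$$\sigma(u)=\#\{\text{arrivals of value}>u\}-\#\{\text{departures of value}\ge u\}.$$

We have $\sigma\ge-q$ everywhere. Moreover, $\sigma(u)=0$ for $u\le d$, $\sigma(u)\ge1$ for $d<u<a$, and $\sigma(u)\ge0$ for $u>d'$.

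A *pump* is the following tour on a new complete bipartite component with $c\ge2$ resources and $m>c$ agents. Three agents depart together and then return one at a time. The departure values all equal $t=c/m$. The arrival values are $h=\min(1,c/(m-2))$, then $c/(m-1)$, then $t$. So a pump contributes $-1$ to $\sigma(t)$, at least 1 on the interval $(t,h)$, and 0 elsewhere.

Let $u\in[a,d']$. Taking $m=\lfloor c/u\rfloor+1$ gives $t<u<h$, and $t\to u$ as $c\to\infty$. Hence there are $q+1$ pumps, with distinct values $t\in(d,u)$, whose intervals contain a neighborhood of $u$.

By compactness, a finite family of pumps covers every point of $[a,d']$ by at least $q+1$ intervals with distinct left ends, all lying in $(d,d')$. Among pumps with the same $t$, keep only one with the largest $h$. This preserves the covering property.

Add the components of these pumps to the graph, and append their steps to the tour. By impartiality, the old values are unchanged. At each $u$, at most one pump contributes $-1$, and only if $d<u<d'$. Thus the new $\sigma$ is at least $1-1=0$ on $(d,a)$ and at least $-q+(q+1)-1=0$ on $[a,d']$. It is also nonnegative elsewhere.

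Evaluating $\sigma$ at the $i$th largest departure value shows that the $i$th largest arrival value is strictly greater. Pair this departure with this arrival.

**Step 2: The instance.** For each pair, choose a rational $c/m$ strictly between its two values. Create a *waiting room* with $c$ new resources and $m-1$ passive agents adjacent to all of them. One more agent with this neighborhood gets probability $c/m$.

All other agents have the same menu. It consists of the waiting rooms and all neighborhoods occurring in the tour. Initially, these agents form the first graph of the tour. In addition, one of them occupies each waiting room whose arrival comes before its departure.

Now follow the tour. Departing agents move to the waiting rooms of their departures. Arriving agents come from the waiting rooms of their arrivals. Each room is entered once and left once, and it never holds two non-passive agents. By impartiality, every step is an improving move.

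At the end, the multiset of chosen neighborhoods is the initial one. Since the menus are identical, the sequence can be repeated forever. ∎

### II. Proof of Theorem 1

The "if" part is in Theorem 4. For the converse, by Lemma 2, it suffices to show that an impartial lottery without a leaky tour has $p=f$. Call a graph $G$ *fair* if $p(G)=f(G)$.

A *$j$-graph* is a graph whose agents are partitioned into at most $j$ classes with the following property. Any agent can be mapped to any other agent of her class by an automorphism that preserves every class. Both $p$ and $f$ are then constant on classes, and we write $p_P,f_P$ for their values on a class $P$. Deleting a class from a $(j+1)$-graph leaves a $j$-graph.

Every graph with $n$ agents is an $n$-graph. So it suffices to prove by induction on $j$ that all $j$-graphs are fair. The case $j=0$ is trivial. Assume the statement for $j$.

**Step 1: Witnesses.** Let $G$ be any unfair $(j+1)$-graph. Both $p$ and $f$ sum to $\nu(G)$, so some class $W$ has $p_W>f_W$. In particular, $f_W<1$. Call a pair of classes $(P,W)$ a *witness* if

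$$p_P<f_P\le f_W<p_W.$$

Let $L=\{x:f_x\le f_W\}$. Lemma 1(a) gives $\sum_{x\in L}p_x\le|N(L)|=\sum_{x\in L}f_x$. Therefore

$$\sum_{P:\,(P,W)\text{ is a witness}}|P|\,(f_P-p_P)\ \ge\ |W|\,(p_W-f_W)\ >\ 0. \tag{1}$$

In particular, a witness exists.

**Claim.** *Let $(P,W)$ be a witness in a $(j+1)$-graph $G$.*

*(i) We have $p_W(G)=1$.*

*(ii) Add to $G-P$ a possibly empty set $D$ of agents, and possibly new resources adjacent only to $D$. In the resulting graph, it cannot happen that all agents of $W\cup D$ have probability below 1 and all agents of $D$ have probability above $p_P(G)$.*

*Proof.* Start from $G-P-W$ and let $P$ arrive. The resulting $j$-graph $G-W$ is fair. By Lemma 1(c), the arrival value is at least $f_P(G)>p_P(G)$. Next let $W$ arrive, with value $p_W(G)>p_P(G)$.

If (i) fails, let $P\cup W$ depart. If (ii) fails, let $P$ depart, let $D$ arrive, and let $W\cup D$ depart. In both cases the tour closes, all departure values are below 1, and the departure value $p_P(G)$ is below all arrival values. So the tour is leaky, a contradiction. □

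**Step 2: Adding a crowd.** Suppose that an unfair $(j+1)$-graph $G$ exists. Let it have $r$ resources and a witness $(P,W)$. Choose an integer $K$ with

$$(K-1-r)/K>p_P(G).$$

Take $K$ disjoint copies of $G$ and merge corresponding classes. This gives a $(j+1)$-graph $G^K$ with the same values of $p$ and $f$, in which $(P,W)$ is still a witness.

Let $H$ be $G^K-P$ together with $K(K-1-r)$ new isolated resources. Then $H$ is a $j$-graph with $K(K-1)$ resources, and each of its classes has at least $K$ agents.

For $m\ge K^2$, let $H_m$ be $H$ together with a class $D_m$ of $m$ agents adjacent to all resources. This is a $(j+1)$-graph whose maximum matchings cover all resources. Put

$$\lambda_m=f_{D_m}(H_m),\qquad u_m=p_{D_m}(H_m).$$

Both numbers are at most $K(K-1)/m\le1-1/K$.

By Lemma 1(a), all resources go to agents with $f_x\le\lambda_m$. So no agent has $f_x>\lambda_m$. The same reasoning applies after a class of $H$ is deleted. Thus

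$$f_x\le1-1/K\quad\text{for all agents, in }H_m\text{ and in }H_m\text{ minus any class of }H. \tag{2}$$

**Step 3: Every $H_m$ is unfair.** Only $D_m$ can use the new resources, so

$$u_{K^2}\ge(K-1-r)/K>p_P(G).$$

If $H_{K^2}$ were fair, then by (2) the set $D=D_{K^2}$ would contradict Claim (ii) for $G^K$. So $H_{K^2}$ is unfair.

Now suppose $H_m$ is unfair, and let $W_m$ be a class on which $p>f$. Let $(P',W_m)$ be any witness. If $P'$ were a class of $H$, then $H_m-P'$ would be a $j$-graph and hence fair. By (2), this would contradict Claim (ii) with $D=\varnothing$.

So $(D_m,W_m)$ is the only witness for $W_m$, and $W_m$ is a class of $H$. By (1), Claim (i) and (2),

$$m(\lambda_m-u_m)\ \ge\ |W_m|\,\bigl(1-f_{W_m}(H_m)\bigr)\ \ge\ K\cdot\frac1K=1.$$

By Lemma 1(c), the agents of $H$ have no larger total fair probability in $H_{m+1}$ than in $H_m$. Both graphs have the same matching size, so $(m+1)\lambda_{m+1}\ge m\lambda_m$. It follows that

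$$\lambda_{m+1}\ \ge\ \lambda_m-\frac{\lambda_m}{m+1}\ >\ \lambda_m-\frac1m\ \ge\ u_m.$$

If $H_{m+1}$ were fair, then by (2) the set $D=D_{m+1}$ would contradict Claim (ii) for the witness $(D_m,W_m)$ in $H_m$. So $H_{m+1}$ is unfair.

**Step 4: The contradiction.** Some class $W^*$ of $H$ equals $W_m$ for infinitely many $m$. Its agents have probability 1 in those graphs, so they are not isolated.

For each agent of $W^*$, add to $H$ exactly $K^2$ new agents with the same neighborhood. Call the set of new agents $D$. With $W^*\cup D$ as one class, the result is a $j$-graph, and so it is fair.

Let $\gamma$ be the probability on this class. Lemma 1(d) gives $\gamma>0$. The class has more agents than the graph has resources, so $\gamma<1$.

Choose $m$ with $W_m=W^*$ and $u_m\le K(K-1)/m<\gamma$. Then $D$ contradicts Claim (ii) for the witness $(D_m,W^*)$ in $H_m$. This completes the induction.

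**Groups of three.** Suppose $p\ne f$, and probability 1 goes only to agents covered by all maximum matchings. Take an unfair graph $G$ with the fewest agents, and use singleton classes. Inequality (1) relies only on Lemma 1(a), so there is a witness $(\{x\},\{w\})$.

Since $f_w<1$, some maximum matching misses $w$, and hence $p_w<1$. The graph $G-w$ is fair by minimality. As in the Claim, the tour in which $x$ arrives, $w$ arrives, and both depart is leaky. Apply Lemma 2 with $g=2$. ∎

### III. Proof of Theorem 2

A *cell* has resources $y_0,\dots,y_5$. One passive agent is adjacent only to $y_0$. For each $i\ge1$, three passive agents are adjacent only to $y_i$.

All cells share a pool $Z$ of further resources. Each cell has an agent $b$ whose menu consists of $\{y_0,\dots,y_5\}$ and $Z$. It also has agents $a_1,\dots,a_5$, where the menu of $a_i$ consists of $\{y_i\}$ and $Z$. An agent who takes her first option is *inside*. The following facts hold.

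- If $b$ is inside, her probability lies in $[1/2,1)$. Monotonicity gives the lower bound, by comparison with the neighborhood $\{y_0\}$. Full support gives the upper bound, since the passive agents can use all six resources.
- If $a_i$ is inside and $b$ is not, then $a_i$ has probability $1/4$.
- If both are inside, then $a_i$ has probability below $1/4$. Indeed, some maximum matching gives $y_i$ to $b$ and misses all four agents adjacent only to $y_i$.

A cell has finitely many states. By impartiality, the last probability is at most $1/4-\eta$, where $\eta>0$ depends neither on the number of cells nor on $Z$.

Take $K$ cells, where $K\equiv1\pmod 4$ and $1/(20K)<\eta$. Let $|Z|=(5K-1)/4$, so that $|Z|\ge K$.

Suppose a strong equilibrium exists. No agent with a menu chooses the empty relaxation, since the pool gives positive probability.

Assume some $b$ is in the pool. Her probability must be at least $1/2$, so the pool holds at most $2|Z|$ agents. Any $a_i$ who is inside would then get at least $1/3$ by joining it. So all $5K>2|Z|$ agents $a_i$ are in the pool, a contradiction.

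Hence every $b$ is inside. The pool now offers each $a_i$ at least

$$\frac{|Z|}{5K}=\frac14-\frac1{20K}>\frac14-\eta.$$

So every $a_i$ is in the pool, with probability below $1/4$. Let every $a_i$ move inside and every $b$ move to the pool. The former get $1/4$ and the latter get 1. This move is improving, a contradiction.

It remains to check the two named lotteries. The uniform lottery clearly has full support. It is monotone because every maximum matching created by new edges at $x$ covers $x$. Random priority is monotone for each fixed order. It selects the agents of any given maximum matching when they come first. ∎

### IV. Proof of Theorem 3

**(a)** A Label Cover instance is a bipartite graph with $m$ edges, finite label sets at its vertices, and a list of satisfying label pairs for each edge. For each $\delta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which none satisfies more than $\delta m$ [14, 15].

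For each edge $uv$, create a resource $y_{uv}$ and $m$ passive agents adjacent only to it. The advised agent $x$ has no initial edges and has budget $2m$. She has a restriction $(v,\ell)$ of cost $\deg(v)$ for each vertex $v$ and label $\ell$. Each satisfying pair $(\ell,\ell')$ of $uv$ gives the pair $(y_{uv},\{(u,\ell),(v,\ell')\})\in\Gamma_x$.

If $x$ has $t$ neighbors, then $m^m$ maximum matchings miss her and $tm^{m-1}$ cover her. So $p_x=t/(t+m)$. A labeling that satisfies all edges gives $p_x=1/2$.

Now take $\delta=c^{-3}$ for a large constant $c$, and consider any relaxation in a no-instance. The vertices with more than $c$ relaxed labels have total degree at most $2m/c$. Give every other vertex a uniformly random relaxed label, if it has one. An edge between two such vertices whose resource is adjacent to $x$ is then satisfied with probability at least $c^{-2}$. Hence

$$t\le 2m/c+c^2\delta m=3m/c,$$

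and $p_x\le3/c$. Since $c$ is arbitrary, (a) follows.

**(b)** Clique is NP-hard, and it is W[1]-hard in the clique size $c$ [16]. For each edge $uv$, create a resource $y_{uv}$ and one passive agent adjacent only to it, as in the hardness gadget of [1]. The advised agent has no initial edges, budget $c$, one unit-cost restriction per vertex, and the pairs $(y_{uv},\{u,v\})$.

If she has $t$ neighbors, the $t+1$ agents of her component can share its $t$ resources equally. Her fair probability is therefore $t/(t+1)$.

We have $t\le T=\binom c2$, and equality is attainable exactly when there is a $c$-clique. The probability for $t=T-1$ is $1-1/T^2$ times that for $t=T$. So a $(1-\varepsilon)$-approximation with $\varepsilon=1/(2T^2)$ decides Clique.

**(c)** For some $\delta>0$, the following problem is NP-hard [17]. Given triples in $U\times V\times W$ with $|U|=|V|=|W|=m$, distinguish the existence of $m$ disjoint triples from the case in which at most $(1-\delta)m$ are disjoint. Taking three copies, we may assume that 3 divides $m$.

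Make each element of $V\cup W$ a resource with one passive agent of its own. Make each $u\in U$ an agent initially adjacent to a common pool of $2m/3$ further resources. With unit costs and budget 1, she may add one pair $\{v,w\}$ such that $(u,v,w)$ is a triple.

Suppose the chosen pairs cover $c$ resources, and put

$$\lambda(c)=\frac{c+2m/3}{c+m}\ge\frac23.$$

Give $\lambda(c)$ of each covered resource to its passive agent, and the rest to one agent who chose it. An agent of $U$ receives at most $2(1-\lambda(c))\le\lambda(c)$ in this way. The pool is exactly large enough to raise every agent of $U$ to $\lambda(c)$. These equal shares use all resources of the component, so they are the fair probabilities.

Scan the agents of $U$ in any order. At least $c-m$ of them cover two new resources, and their triples are disjoint. So every plan in a no-instance has $c\le(2-\delta)m$.

The function $\lambda$ is strictly increasing and depends only on $c/m$. Choose a constant $\varepsilon_0>0$ with

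$$(1+\varepsilon_0)\,\lambda((2-\delta)m)<\lambda(2m).$$

In a yes-instance, the group $U$ can reach $c=2m$. Hence every $(n,\varepsilon_0)$-stable plan there has $c>(2-\delta)m$. Finding such a plan therefore distinguishes the two cases. ∎

## B Additional Material for Section 5

### I. Proof of Lemma 3

An improving move isolates no new agent. If one of its members was isolated, the move makes progress. Otherwise, delete all isolated agents. This changes neither $\Phi$ nor any other agent's probability.

For $\lambda>0$, define

$$\Delta_\lambda(G)=\sum_x\max(\lambda-f_x(G),0),\qquad w(\lambda)=\kappa(\kappa+1)\lambda^{-\kappa-2}.$$

For $v>0$, direct integration gives

$$\int_v^\infty(\lambda-v)\,w(\lambda)\,d\lambda=v^{-\kappa},\qquad\int_v^\infty\lambda\,w(\lambda)\,d\lambda=(\kappa+1)v^{-\kappa}.$$

In particular, $\Phi(G)=\int_0^\infty\Delta_\lambda(G)\,w(\lambda)\,d\lambda$.

Let $C\subseteq X$ and $L=\{x:f_x(G)<\lambda\}$. We claim that

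$$\Delta_\lambda(G)-\Delta_\lambda(G-C)\le\lambda\,|C\cap L|. \tag{3}$$

For $\lambda\le1$, Lemma 1(a) gives $\Delta_\lambda(G)=\lambda|L|-|N(L)|$. In $G-C$, the agents of $L\setminus C$ have total share at most $|N(L)|$. So $\Delta_\lambda(G-C)\ge\lambda|L\setminus C|-|N(L)|$, which gives (3). For $\lambda>1$, we have $L=X$, and the same argument works with $\nu(G)$ in place of $|N(L)|$.

Lemma 1(c) gives the first inequality below. Integrating (3) against $w$ gives the second:

$$\sum_{x\in C}f_x(G)^{-\kappa}\ \le\ \Phi(G)-\Phi(G-C)\ \le\ (\kappa+1)\sum_{x\in C}f_x(G)^{-\kappa}.$$

Now let $C$ make an $\varepsilon$-improving move from $G$ to $G'$. Since $G-C=G'-C$, the choice of $\kappa$ yields

$$\Phi(G)-\Phi(G')\ \ge\ \sum_{x\in C}\Bigl(f_x(G)^{-\kappa}-(\kappa+1)f_x(G')^{-\kappa}\Bigr)\ \ge\ \frac12\sum_{x\in C}f_x(G)^{-\kappa}\ \ge\ \frac12.$$

So the move makes progress. ∎

### II. Proof of Lemma 4

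Let $G^*$ contain the initial edges, and every edge $xy$ for which some $(y,R')\in\Gamma_x$ has cost at most $\beta_x$. The graph of every plan is a subgraph of $G^*$. Conversely, every matching of $G^*$ lies in the graph of some plan. So a plan is efficient exactly when its matching size is $\nu(G^*)$, which can be tested in polynomial time.

Suppose the plan is not efficient, and let $M$ be a maximum matching of its graph. Find an $M$-augmenting path $x_1y_1x_2y_2\cdots x_ry_r$ in $G^*$. Here $x_1$ and $y_r$ are unmatched, and $x_{i+1}y_i\in M$ for $i<r$. For $i=r,r-1,\dots,1$, do the following.

1. Give $x_i$ a relaxation under which she is adjacent to $y_i$.
2. If the maximum matching size has increased, stop.
3. Otherwise, replace $x_iy_{i-1}$ by $x_iy_i$ in $M$.

The procedure stops at the latest when $i=1$, since $x_1y_1$ can then be added to $M$. It isolates no new agent. If it changes an isolated agent, it makes progress. Otherwise, delete all isolated agents as before, and let $n'$ agents remain.

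Consider step $i$, which changes a graph $G$ into $G'$. At its start, $M$ is a maximum matching of $G$ that misses $y_i$. We claim that $G-x_i$ also has a maximum matching that misses $y_i$.

If $\nu(G-x_i)<\nu(G)$, remove from $M$ the edge at $x_i$. Otherwise, let $M'$ be a maximum matching of $G$ that misses $x_i$. By the Mendelsohn–Dulmage theorem [18], some matching of $G$ covers all agents covered by $M'$ and all resources covered by $M$. It has size $\nu(G)$, so it misses both $x_i$ and $y_i$. This proves the claim.

Adding $x_iy_i$ to this matching shows that $\nu(G')=\nu(G'-x_i)+1$. So every maximum matching of $G'$ covers $x_i$, and $f_{x_i}(G')=1$. For $\lambda\le1$, inequality (3) and Lemma 1(c) now give

$$\Delta_\lambda(G')\le\Delta_\lambda(G'-x_i)=\Delta_\lambda(G-x_i)\le\Delta_\lambda(G).$$

For $\lambda>1$, we have $\Delta_\lambda=\lambda n'-\nu$, and this falls by 1 over the whole procedure. Hence $\Phi$ falls by at least $\int_1^\infty w(\lambda)\,d\lambda=\kappa\ge1$. ∎
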